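# When Is Separation Optimal over Every Multiple Access Channel? Exact Answers for Lossless Compound Transmission and for Lossy Transmission of Conditionally Independent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmission of $K$ finite memoryless sources over a discrete memoryless multiple access channel (MAC) to $L$ receivers with side information is studied. For each weighting of the MAC rate constraints along decoding orders, a single-letter formula is given for the infimum of the weighted capacity, per source sample, of the channels that can carry the sources. The formula covers lossless reconstruction and strictly feasible distortion levels. In the lossless case it yields a necessary and sufficient condition for operational separation to be optimal over every compound MAC, and the exact worst-case loss otherwise. In the lossy case, with one receiver, individual distortion measures, and sources that are independent given the side information, the worst-case loss is a ratio of Wyner–Ziv rates. This ratio can exceed one, which settles a question of Güler, Gündüz and Yener.

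## I. Introduction

On a single link, a source and a channel can be compared through two numbers, and their codes can be designed apart. On a MAC this is no longer so, because correlated sources can be turned into correlated channel inputs [2]. Gündüz, Erkip, Goldsmith and Poor [1] found that receiver side information can restore separation. Their Theorem 5.2 states that if two sources are independent given the side information, then Slepian–Wolf coding followed by MAC coding is optimal for lossless transmission, whatever the channel. They prove the same for independent sources, and treat some compound MACs.

These results raise three questions.

1. Exactly which sources and side information make separation optimal over every channel?
2. For the other sources, by what factor can separation increase the number of channel uses?
3. Does the theorem remain true when distortion is allowed?

The third question is posed as an open problem in [3, Remark 1]. As in [1], [4], *informational separation* means comparing the source coding region with the capacity region. *Operational separation* uses channel codebooks drawn independently of the sources, but permits joint decoding.

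All alphabets below are finite, apart from that of one auxiliary variable, and all distortion levels are strictly feasible. Our results are as follows.

- For arbitrary sources and any numbers of transmitters and receivers, we find the infimum of the weighted capacity that joint coding needs (Theorem 5.2). The direct part constructs channels that approach the converse bound.
- For lossless transmission we answer questions (1) and (2), for informational separation with one receiver and for operational separation with any number (Theorem 6.1). Separation is always optimal exactly when, for each choice of decoding orders, the side information is conditionally less noisy than some variable that makes the sources independent. This can hold for sources that are dependent both with and without the side information.
- For one receiver, individual distortion measures and conditionally independent sources, we answer all three questions (Theorem 7.1). The answer to question (3) is negative, already for a binary channel.

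We do not determine the optimal rate of a given channel on which separation fails. For general lossy sources, our expression for the loss involves the distributed source coding region, which is unknown.

Section II reviews earlier work, and Sections III and IV give the tools and the model. Section V contains the general theorem, and Sections VI and VII its lossless and lossy consequences. Section VIII concludes. Two lemmas are proved in the Appendices.

## II. Prior Work

Sufficient conditions for sending correlated sources over a MAC begin with [2] and include the fixed block-length schemes of [5]. The separation theorems of [1] that hold for every MAC or compound MAC are its Theorems 5.2, 5.3, 6.3 and 6.5. Each assumes that the sources are independent, either unconditionally or given side information common to all receivers. The operational scheme used there extends that of Tuncel [4].

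The closest later work is by Güler, Gündüz and Yener [3]. For conditionally independent sources they prove lossy separation when the encoders also know the side information. When only the decoder knows it, they prove separation if neither source has a Wyner–Ziv rate loss [3, Corollary 3], and leave the general case open.

Both [3] and Lapidoth and Wigger [6] obtain necessary conditions from an auxiliary variable that makes the sources independent, a device used in source coding in [7]. We use it too. Our bound is the best possible lower bound on each weighted capacity. It does not subsume conditions that use other features of the channel, such as those in [6], [8].

Each summand of our formula is a leakage expression from secure source coding, due to Prabhakaran and Ramchandran [9] in the lossless case and to Villard and Piantanida [10] in the lossy case. We adapt their layered coding and their choice of auxiliary variables to a chain of eavesdroppers. The less noisy order is due to Körner and Marton [11], and we use it at a fixed input law. The main new step is to build a MAC whose weighted capacity, over all independent inputs, is essentially no larger than this leakage.

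## III. Preliminaries

### A. Notation

We write $[K]=\{1,\dots,K\}$, $S=(S_1,\dots,S_K)$ and $S_A=(S_k)_{k\in A}$. The alphabet of $S$ is $\mathcal S=\prod_k\mathcal S_k$, its law is $p$, and $\Pi$ is the compact set of product laws on $\mathcal S$. A block $Z^m$ has samples $Z(i)$, past $Z^{<i}$ and future $Z^{>i}$. Logarithms are binary, $h$ is the binary entropy function, and $\langle c,q\rangle=\sum_s c(s)q(s)$. In ratios, $0/0=1$ and $x/0=\infty$ for $x>0$.

### B. Known Results

*Slepian–Wolf theorem* [12, Ch. 10]. Suppose that memoryless sources $Z_1,\dots,Z_K$ are binned at random, with $\sum_{k\in J}R_k>H(Z_J|Z_{J^c},Z_0)$ for all nonempty $J$. Then a decoder that knows $Z_0^m$ recovers them with vanishing error probability.

*Minimax theorem* [13]. Let $f(x,y)$ be affine and continuous in $x$ on a compact convex set. Suppose that every convex combination of two functions $f(\cdot,y)$ is again such a function. Then $\max_x\inf_y f=\inf_y\max_x f$.

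*Greedy theorem* [14]. Let $f$ be submodular on the subsets of $[K]$, with $f(\emptyset)=0$. For every chain of subsets there is $y\in\mathbb R^K$ with $\sum_{k\in J}y_k\le f(J)$ for all $J$, and with equality on the chain.

## IV. System Model

The tuples $(S,W_1,\dots,W_L)$ are independent and identically distributed over time. Transmitter $k$ maps $S_k^m$ to $X_k^n$. The memoryless channel is $p(y_1,\dots,y_L|x_1,\dots,x_K)$. Receiver $\ell$ forms an estimate $\hat S_\ell^m$ from $(Y_\ell^n,W_\ell^m)$.

In the *lossless* problem every receiver wants $S^m$. In the *lossy* problem receiver $\ell$ has finitely many finite distortion measures $d_{\ell j}(s,\hat s_\ell)\ge0$, with levels $D_{\ell j}$. We assume *strict feasibility*: for each $\ell$, some test channel $p(\hat s_\ell|s)$ meets all of that receiver's levels with strict inequality.

**Definition 4.1.** The source-channel rate $b$ is *achievable* if, for every $\epsilon>0$, some code with $n\le bm$ has block error probability at most $\epsilon$ (lossless case), or expected per-sample distortions at most $D_{\ell j}+\epsilon$ (lossy case).

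**Definition 4.2.** The rate $b_{\rm sep}$ is the infimum of the $b>0$ that satisfy the applicable condition below.

(i) *Informational separation, $L=1$.* The closed convex rate region $\mathcal R$ for distributed source coding with decoder side information meets $b\,\mathcal C$, where $\mathcal C$ is the MAC capacity region.

(ii) *Operational separation, lossless, any $L$.* For some $p(q)\prod_kp(x_k|q)$,
$$H(S_J|S_{J^c},W_\ell)\le b\,I(X_J;Y_\ell|X_{J^c},Q)\quad\text{for all }J\subseteq[K]\text{ and all }\ell. \tag{1}$$

The *worst-case loss* $\Gamma$ is the least $\gamma\in[1,\infty]$ such that $b_{\rm sep}\le\gamma b$ for every channel and every rate $b$ achievable over it.

Thus $\Gamma=1$ says that joint coding never improves on separation. In case (i), concatenating source and channel codes achieves every $b>b_{\rm sep}$ if each transmitter has positive capacity. This proviso is unnecessary in Section VII, where a source of rate zero need not be sent.

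A *weighting* $\lambda$ consists of an ordering of the transmitters for each receiver, and numbers $\lambda_{\ell k}\ge0$ for $\ell\in[L]$, $k\in[K]$. Let $A_{\ell k}$ be the set of the first $k-1$ transmitters in the ordering of receiver $\ell$. Put $\Lambda=\sum_{\ell,k}\lambda_{\ell k}$ and
$$C_\lambda=\max_{\prod_kp(x_k)}\ \sum_{\ell,k}\lambda_{\ell k}\,I(X;Y_\ell|X_{A_{\ell k}}).$$
In cases (i) and (ii), respectively, put
$$R_\lambda=\inf_{R\in\mathcal R}\sum_k\lambda_{1k}\sum_{j\notin A_{1k}}R_j,\qquad R_\lambda=\sum_{\ell,k}\lambda_{\ell k}\,H(S|S_{A_{\ell k}},W_\ell).$$

**Lemma 4.1.** For $b>0$, we have $b_{\rm sep}\le b$ if and only if $R_\lambda\le bC_\lambda$ for all $\lambda$. Cases (i) and (ii) agree for lossless transmission to one receiver. In case (ii), every $b>b_{\rm sep}$ is achievable.

*Proof.* See Appendix A. ∎

## V. Multiple Access Channels with Arbitrarily Correlated Sources

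A random variable $V$ is *decoupling* if $S_1,\dots,S_K$ are independent given $V$. Only the law of the posterior $q_V=p(\cdot|V)$ will matter. This law can be any probability measure on $\Pi$ with mean $p$.

A *layered description* $\mathbf U$ specifies, for each $\ell$, a finite variable $T_\ell$ drawn from $S$ through a test channel, and variables $U_{\ell1},\dots,U_{\ell K}$. Each $U_{\ell k}$ is a function of $U_{\ell,k+1}$, where $U_{\ell,K+1}=T_\ell$. Given $S$, these variables are independent of $(V,W_\ell)$.

The description is *admissible* if, for each $\ell$, some function of $(T_\ell,W_\ell)$ meets the distortion levels of receiver $\ell$, or equals $S$ in the lossless case. Define
$$\Phi_\lambda(V,\mathbf U)=\sum_{\ell,k}\lambda_{\ell k}\Big[I(S;U_{\ell k}|S_{A_{\ell k}},V)+I(S;T_\ell|U_{\ell k},W_\ell)\Big],$$
$$G_\lambda=\max_{V\text{ decoupling}}\ \inf_{\mathbf U\text{ admissible}}\Phi_\lambda(V,\mathbf U). \tag{2}$$

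Two descriptions can be *mixed* by choosing between them with an independent coin and appending the coin to every layer. Mixing averages both $\Phi_\lambda$ and the distortions. In the lossy case, let $\mathbf U^\circ$ have constant $U_{\ell k}$ for $k\le K$, and let its $T_\ell$ be the output of the strictly feasible test channel. Then $\Phi_\lambda(V,\mathbf U^\circ)\le\Lambda\log|\mathcal S|$.

**Lemma 5.1.** The maximum in (2) is attained, and $G_\lambda=\inf_{\mathbf U}\max_V\Phi_\lambda$. For every $\epsilon>0$, some finite decoupling $V$ has $\inf_{\mathbf U}\Phi_\lambda(V,\mathbf U)\ge G_\lambda-\epsilon$.

*Proof.* See Appendix B. ∎

**Theorem 5.2.** Consider the lossless problem or a strictly feasible lossy problem, and fix a weighting $\lambda$. For every $\epsilon>0$ there is a discrete memoryless channel, with an achievable rate $b$, such that
$$bC_\lambda\le G_\lambda+\epsilon .$$
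Conversely, every rate $b$ that is achievable over any discrete memoryless channel satisfies $bC_\lambda\ge G_\lambda$.

*Proof.* We first construct the channel. It will act as a centralized encoder for the sources, but will erase input blocks that fail a spot check.

By Lemma 5.1, choose an admissible $\mathbf U$ with $\max_V\Phi_\lambda(V,\mathbf U)<G_\lambda+\epsilon/4$. In the lossy case, mix in a little of $\mathbf U^\circ$, so that the distortion levels are met strictly and this inequality persists. Extend the test channels arbitrarily to symbols with $p(s)=0$. Write
$$F(q)=\sum_{\ell,k}\lambda_{\ell k}I_q(S;U_{\ell k}|S_{A_{\ell k}}),\qquad \tau_{\ell k}=I(S;T_\ell|U_{\ell k},W_\ell),$$
where $I_q$ is computed with $S\sim q$. Then $\Phi_\lambda(V,\mathbf U)=\mathbb E F(q_V)+\sum\lambda_{\ell k}\tau_{\ell k}$.

*Cost function:* Let $\bar c=\max_V\mathbb EF(q_V)+\epsilon/4$, which is positive. The compact convex hull of $\{(q,F(q)):q\in\Pi\}$ does not contain $(p,\bar c)$. It does contain $(p,0)$, because $F$ vanishes at point masses. A strictly separating hyperplane is therefore not vertical, and the hull lies below it. This gives a function $c:\mathcal S\to\mathbb R$ with
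$$F(q)\le\langle c,q\rangle\ \text{ for all }q\in\Pi,\qquad\langle c,p\rangle=\bar c. \tag{3}$$
Write $\|c\|=\max_s|c(s)|$, and note that $\bar c+\sum\lambda_{\ell k}\tau_{\ell k}<G_\lambda+\epsilon/2$.

*Code generation:* Fix $\delta>0$. For each $\ell$ and $j=2,\dots,K+1$, the Slepian–Wolf theorem gives a bin index $M_{\ell j}$ of $U_{\ell j}^m$ with rate at most $H(U_{\ell j}|U_{\ell,j-1},W_\ell)+\delta$. Its decoder recovers $U_{\ell j}^m$ from $(M_{\ell j},U_{\ell,j-1}^m,W_\ell^m)$ with vanishing error probability.

Call a block $x\in\mathcal S^m$ of positive probability *regular* if both of the following hold:

- given $S^m=x$, the probability that any of these decoders errs is at most $\delta$;
- $\sum_iH(T_\ell|U_{\ell k},S=x(i))\ge m[H(T_\ell|U_{\ell k},S)-\delta]$ for all $\ell,k$.

By Markov's inequality and the law of large numbers, $S^m$ is regular with probability tending to one.

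*Channel:* The input alphabet of transmitter $k$ is $\mathcal S_k^m$, so the joint input is a block $x\in\mathcal S^m$. The channel draws $N$ independent uniform positions in $[m]$. The block *passes* if the mean of $c(x(i))$ over these positions is at most $\bar c+\delta$. Independently, the channel draws each $T_\ell^m$ by applying the test channel to $x$ symbol by symbol. If $x$ is regular and passes, then
$$Y_\ell=(U_{\ell1}^m,M_{\ell2},\dots,M_{\ell,K+1}).$$
Otherwise every receiver gets an erasure.

*Capacity analysis:* Let the input $X$ be independent across transmitters. Let $\Omega$ consist of the sampled positions and all the transmitters' symbols at those positions. Given $\Omega=\omega$, the inputs are still independent across transmitters, and the result of the check is fixed. Let $E$ indicate that $X$ is regular.

Fix $\ell,k$, drop the index $\ell$, and write $A=A_k$. The positions are independent of $X$, so
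$$I(X;Y|X_A)\le N\log|\mathcal S|+I(X;Y|X_A,\Omega). \tag{4}$$
A failing $\omega$ contributes zero. For a passing $\omega$, adjoining $U_k^m$ and $E$ to the output gives
$$I(X;Y|X_A,\omega)\le I(X;U_k^m|X_A,\omega)+1+I(X;Y|X_A,U_k^m,E,\omega). \tag{5}$$

Let $q_{i,\omega}\in\Pi$ be the law of $X(i)$ given $\omega$. The test channel is memoryless, so the first term on the right of (5) is at most $\sum_iI_{q_{i,\omega}}(S;U_k|S_A)$. By (3), the weighted sum of these terms over $\ell,k$ is at most
$$\sum_iF(q_{i,\omega})\le\mathbb E\Big[\sum_ic(X(i))\,\Big|\,\omega\Big]. \tag{6}$$

In the last term of (5), the event $E=0$ contributes zero. When $E=1$, the variables $U_1^m,M_2,\dots,M_k$ are functions of $U_k^m$. The remaining output $M'=(M_{k+1},\dots,M_{K+1})$ has entropy at most $m[H(T|U_k,W)+K\delta]$, by the sizes of its ranges.

Now fix a regular $x$, and draw $W^m$ from $x$ independently of $T^m$. Then $(M',U_k^m,W^m)$ determines $T^m$ with error probability at most $\delta$. By Fano's inequality,
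$$\begin{aligned}H(M'|U_k^m,x)&=H(T^m|U_k^m,x)-H(T^m|M',U_k^m,W^m,x)\\&\ge m[H(T|U_k,S)-\delta-\delta\log|\mathcal T|]-1.\end{aligned}$$
Conditioning on $\omega$ as well does not change this entropy. Since $T-S-W$ is a Markov chain, $H(T|U_k,W)-H(T|U_k,S)=\tau_k$. The last term of (5) is therefore at most
$$m(\tau_k+\kappa\delta)+1,\qquad\kappa=K+1+\max_\ell\log|\mathcal T_\ell|. \tag{7}$$

By Chebyshev's inequality, a block whose mean cost exceeds $\bar c+2\delta$ passes with probability at most $\|c\|^2/(N\delta^2)$. As $\bar c>0$, it follows that
$$\mathbb E\Big[1\{\text{pass}\}\sum_ic(X(i))\Big]\le m\Big(\bar c+2\delta+\frac{\|c\|^3}{N\delta^2}\Big).$$
Together with (4)–(7), this gives
$$\frac{C_\lambda}m\le G_\lambda+\frac\epsilon2+(2+\Lambda\kappa)\delta+\frac{\|c\|^3}{N\delta^2}+\frac{\Lambda(N\log|\mathcal S|+2)}m. \tag{8}$$

*Encoding and decoding:* Transmitter $k$ sends $S_k^m$ in one channel use, and receiver $\ell$ decodes its layers in order. Let $\eta$ be the probability that some $T_\ell^m$ is not recovered. The mean cost of $S^m$ converges to $\bar c$ in probability, so Chebyshev's inequality gives $\limsup_m\eta\le4\|c\|^2/(N\delta^2)$.

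In the lossy case, each distortion exceeds that of $\mathbf U$ by at most $\eta\max d_{\ell j}$. Hence $b=1/m$ is achievable once $\eta$ is small.

In the lossless case, $H(S^m|Y_\ell,W_\ell^m)\le1+\eta m\log|\mathcal S|$. Add to each input a word of $\lceil2+\eta m\log|\mathcal S|\rceil$ bits, delivered without noise to all receivers. Over many channel uses, these words can carry Slepian–Wolf bin indices that drive the error probability to zero at every receiver. So $b=1/m$ is again achievable. Given the added words, the original inputs remain independent, so $C_\lambda$ grows by at most $\Lambda K(3+\eta m\log|\mathcal S|)$.

Choosing $\delta$ small, then $N$ large, then $m$ large in (8) completes the direct part.

We turn to the converse. Fix a code with $n\le bm$ and a finite decoupling $V$. Draw $V^m$ from $S^m$ symbol by symbol, independently of everything else given $S^m$. Since the channel is memoryless,
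$$I(S^m;Y_\ell^n|S_A^m,V^m)\le\sum_{t=1}^nI\big(X(t);Y_\ell(t)\,\big|\,X_A(t),V^m\big).$$
The inputs are independent given $V^m$. Therefore
$$\sum_{\ell,k}\lambda_{\ell k}I(S^m;Y_\ell^n|S_{A_{\ell k}}^m,V^m)\le nC_\lambda. \tag{9}$$

Fix $\ell$ and drop it. Write $Y=Y_\ell^n$ and $Z_k=(V,S_{A_k})$, and define
$$U_k(i)=(Y,Z_k^{<i},W^{>i}),\qquad T(i)=(Y,V^{<i},S^{<i},W^{<i},W^{>i}).$$
These variables are nested as a layered description requires, and $T(i)-S(i)-(V(i),W(i))$ is a Markov chain. Because $Y-S^m-(V^m,W^m)$ is also a Markov chain,
$$I(S^m;Y|Z_k^m)=I(S^m;Y|W^m)+I(Y;W^m)-I(Y;Z_k^m). \tag{10}$$
The samples are independent, and $V^{<i}$ depends on the other variables only through $S^{<i}$. Hence
$$I(S^m;Y|W^m)=\sum_iI(S(i);T(i)|W(i)). \tag{11}$$
Replacing $W$ by $Z_k$ one position at a time gives
$$\begin{aligned}I(Y;W^m)-I(Y;Z_k^m)&=\sum_i\big[I(Y;W(i)|Z_k^{<i},W^{>i})-I(Y;Z_k(i)|Z_k^{<i},W^{>i})\big]\\&=\sum_i\big[I(U_k(i);W(i))-I(U_k(i);Z_k(i))\big].\end{aligned}\tag{12}$$
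Whenever $U$ is a function of $T$ and $T-S-(Z,W)$ is a Markov chain,
$$I(S;T|W)+I(U;W)-I(U;Z)=I(S;U|Z)+I(S;T|U,W).$$
Choose $i$ uniformly and append it to every layer. By (9)–(12), the resulting description $\mathbf U$ satisfies $\Phi_\lambda(V,\mathbf U)\le bC_\lambda$.

It remains to make $\mathbf U$ admissible. The $i$th estimate is a function of $(T(i),W(i))$. Let $\epsilon'$ be the tolerance of the code in Definition 4.1.

- In the lossy case, mixing with $\mathbf U^\circ$ with weight $O(\epsilon')$ restores the distortion levels, and raises $\Phi_\lambda$ by at most $O(\epsilon')$.
- In the lossless case, replace $T_\ell$ by $(T_\ell,S)$. By Fano's inequality, this raises $\Phi_\lambda$ by at most $\Lambda[h(\epsilon')+\epsilon'\log|\mathcal S|]$.

Letting $\epsilon'\to0$ shows that $\inf_{\mathbf U}\Phi_\lambda(V,\mathbf U)\le bC_\lambda$ for every finite decoupling $V$. Lemma 5.1 gives $G_\lambda\le bC_\lambda$. ∎

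**Corollary 5.3.** In either case of Definition 4.2,
$$\Gamma=\max\Big\{1,\ \sup_\lambda\frac{R_\lambda}{G_\lambda}\Big\}.$$

*Proof.* Let $1\le\gamma<\infty$. If $R_\lambda\le\gamma G_\lambda$ for all $\lambda$, then every achievable $b$ has $R_\lambda\le\gamma bC_\lambda$ for all $\lambda$. Lemma 4.1 gives $b_{\rm sep}\le\gamma b$. Conversely, if $\Gamma\le\gamma$, then the channels of Theorem 5.2 give $R_\lambda\le\gamma bC_\lambda\le\gamma(G_\lambda+\epsilon)$ for every $\lambda$ and $\epsilon$. ∎

## VI. Compound MAC with Lossless Reconstruction

For a finite $U$ with $U-S-(V,W_\ell)$, put
$$\Delta_{\ell k}(V,U)=I(U;V|S_{A_{\ell k}})-I(U;W_\ell|S_{A_{\ell k}}).$$

**Theorem 6.1.** Consider lossless transmission of arbitrarily correlated sources, with any $K$ and $L$. The worst-case loss of operational separation is
$$\Gamma=\sup_\lambda\frac{R_\lambda}{R_\lambda-\Delta_\lambda},\qquad\Delta_\lambda=\min_{V\text{ decoupling}}\ \sup_{(U_{\ell k})}\ \sum_{\ell,k}\lambda_{\ell k}\Delta_{\ell k}(V,U_{\ell k}), \tag{13}$$
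where $U_{\ell k}$ is a function of $U_{\ell,k+1}$ for $k<K$.

Moreover, (1) gives the optimal rate over every channel if and only if, for every choice of orderings, there is a decoupling $V$ such that
$$I(U;V|S_{A_{\ell k}})\le I(U;W_\ell|S_{A_{\ell k}})\quad\text{for all }\ell,k\text{ and all finite }U\text{ with }U-S-(V,W_\ell). \tag{14}$$
For $L=1$, both statements also hold for informational separation.

*Proof.* For an admissible description, $I(S;T|U,W)=H(S|U,W)\ge H(S|U,S_A,W)$. Also,
$$I(S;U|S_A,V)+H(S|U,S_A,W)=H(S|S_A,W)-[I(U;V|S_A)-I(U;W|S_A)].$$
Thus $\Phi_\lambda\ge R_\lambda-\sum\lambda_{\ell k}\Delta_{\ell k}(V,U_{\ell k})$. Given any nested $(U_{\ell k})$, the layers $(U_{\ell k},S_{A_{\ell k}})$ and $T_\ell=(U_{\ell K},S)$ attain equality. Hence $G_\lambda=R_\lambda-\Delta_\lambda$.

Constant layers show that $\Delta_\lambda\ge0$, so Corollary 5.3 gives (13). Since $G_\lambda\ge0$, we have $\Gamma=1$ exactly when every $\Delta_\lambda$ vanishes. Condition (14) clearly implies this.

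Suppose conversely that every $\Delta_\lambda$ vanishes. Fix the orderings, take $\lambda_{\ell k}=t^k$ with $t>0$, and let $V_t$ attain the minimum in (13). Given $\ell$, $k$ and $U$, set $U_{\ell j}=U$ for $j\ge k$, and make all other layers constant. Then
$$\Delta_{\ell k}(V_t,U)+\sum_{j>k}t^{j-k}\Delta_{\ell j}(V_t,U)\le0,\qquad|\Delta_{\ell j}(V_t,U)|\le\log|\mathcal S|.$$
Along some sequence $t\to0$, the law of $q_{V_t}$ converges weakly to that of $q_V$ for a decoupling $V$. This sequence does not depend on $\ell$, $k$ or $U$. The quantity
$$I(U;V|S_A)=I(U;S|S_A)-\mathbb E\,I_{q_V}(S;U|S_A)$$
is weakly continuous in the law of $q_V$. Passing to the limit gives (14). ∎

For two transmitters and one receiver, the criterion asks for two decoupling variables, which may differ. The side information must be less noisy than both. It must remain less noisy than the first given $S_1$, and than the second given $S_2$.

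Taking $V$ to be the common side information recovers Theorems 5.2 and 6.5 of [1]. A constant $V$ recovers Theorems 5.3 and 6.3 of [1], the latter without its restrictions on the side information. More generally, (14) holds if some decoupling $V$ is a degraded version of every $W_\ell$. The next example shows that even this wider condition is not necessary.

*Example 1.* Let $S_1,S_2\in\{\pm1\}$ be uniform, with $\mathbb ES_1S_2=\rho\in(0,1)$. Let $B$ be one of the two sources, chosen by a hidden fair coin. A single receiver observes $W$, which is $B$ erased with probability $e>0$. The sources are dependent, and remain dependent given $W$. We claim that separation is optimal over every MAC if and only if
$$e\le\Big(\frac{1-\rho}{1+\rho}\Big)^2=1-\beta^2,\qquad\beta=\frac{2\sqrt\rho}{1+\rho}.$$

For sufficiency, let $V$ be $B$ multiplied by an independent sign of mean $\beta$. Then
$$p(s_1,s_2|v)=\tfrac14(1+\rho s_1s_2)\big(1+\tfrac\beta2v(s_1+s_2)\big)=\tfrac14(1+\sqrt\rho\,vs_1)(1+\sqrt\rho\,vs_2),$$
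so $V$ is decoupling. The binary symmetric channel from $B$ to $V$ contracts mutual information by the factor $\beta^2$ for every input law [15]. Hence
$$I(U;V|S_A)\le\beta^2I(U;B|S_A)\le(1-e)I(U;B|S_A)=I(U;W|S_A).$$

For necessity, take a function $\varphi(S)$ of mean zero, and $U\in\{\pm1\}$ with $\mathbb E[U|S]=t\varphi$. Expanding (14) for $k=1$ to second order in $t$ gives
$$\mathbb E\big[\mathbb E[\varphi|V]^2\big]\le\mathbb E\big[\mathbb E[\varphi|W]^2\big]. \tag{15}$$
Take $\varphi=S_1+S_2$ and put $\mu_k=\mathbb E[S_k|V]$. The left side is $\mathbb E(\mu_1+\mu_2)^2\ge4\mathbb E\mu_1\mu_2=4\rho$. The right side is $(1-e)(1+\rho)^2$. This proves the claim.

Now suppose that a decoupling $V$ is degraded from $W$. Since $\mathbb E[S_1S_2|W]=\rho$, we have $\mu_1\mu_2=\rho$. It follows that
$$2\sqrt\rho\le\mathbb E|\mu_1+\mu_2|\le\mathbb E\big|\mathbb E[\varphi|W]\big|=(1-e)(1+\rho),$$
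so $e\le1-\beta$. For $\rho=1/3$, separation therefore holds up to $e=1/4$, while no degraded decoupling variable exists for $e>0.134$.

*Example 2.* Let $K=L=2$ and $W_\ell=S_\ell$, which is the restricted two-way channel of [1]. Each receiver on its own satisfies the Markov condition of [1, Theorem 5.2]. Nevertheless, $\Gamma=1$ if and only if the sources are independent given their Gács–Körner common part. This common part is the connected component of the bipartite support graph of $p$ that contains $(S_1,S_2)$.

For sufficiency, take $V$ to be the common part. For necessity, (15) shows that $\mathbb E[\varphi|V]=0$ whenever $\mathbb E[\varphi|S_1]=0$. Hence, almost surely, $q_V/p$ is a function of $s_1$ on the support of $p$. It is likewise a function of $s_2$, so it is constant on components. The product law $q_V$ is supported within one component, and thus equals $p$ conditioned on that component. Every component occurs, because $\mathbb Eq_V=p$.

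## VII. MAC with Conditionally Independent Sources and Distortion

We return to the setting of [1, Theorem 5.2], with one receiver and sources that are independent given $W$. Source $k$ now has its own distortion measure $d_k(s_k,\hat s_k)$ and a level $D_k>\mathbb E\min_{\hat s}d_k(S_k,\hat s)$.

Let $r_k$ be the Wyner–Ziv rate of source $k$ [16]. It is the minimum of $I(S_k;T|W)$ over $T-S_k-W$ such that a function of $(T,W)$ meets $D_k$. For nonempty $J\subseteq[K]$, define
$$a_J=\inf I(S_J;T|S_{J^c},W).$$
Here the infimum is over $T-S-W$ such that functions of $(T,S_{J^c},W)$ meet $D_k$ for all $k\in J$. This is the Wyner–Ziv rate when the sources in $J$ are encoded together and the other sources are known at both ends.

**Theorem 7.1.** For one receiver, sources that are independent given $W$, and individual distortion measures with strictly feasible levels,
$$\Gamma=\max_{\emptyset\ne J\subseteq[K]}\frac{\sum_{k\in J}r_k}{a_J}. \tag{16}$$
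In particular, informational separation is optimal over every MAC if and only if $a_J=\sum_{k\in J}r_k$ for all nonempty $J$.

*Proof.* The source coding region is $\mathcal R=\{R:R_k\ge r_k\text{ for all }k\}$; see also [17]. Separate Wyner–Ziv codes achieve it. Conversely, a decoder can simulate all sources other than $S_k$, and their messages, from $W^m$. Any distributed code thus gives a Wyner–Ziv code for $S_k$.

Dropping the receiver index, we obtain $R_\lambda=\sum_k\lambda_k\sum_{j\notin A_k}r_j$. Using the individual Wyner–Ziv test channels independently shows that $a_J\le\sum_{k\in J}r_k$. So the right side of (16) is at least one.

Let $V$ have the same joint law with $S$ as $W$ has. Then $V$ is decoupling. For every admissible description,
$$\begin{aligned}I(S;U_k|S_{A_k},V)+I(S;T|U_k,W)&\ge I(S;U_k|S_{A_k},W)+I(S;T|U_k,S_{A_k},W)\\&=I(S;T|S_{A_k},W)\ \ge\ a_{A_k^c}.\end{aligned}$$
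Hence $G_\lambda\ge\sum_k\lambda_ka_{A_k^c}$, and Corollary 5.3 shows that $\Gamma$ is at most the right side of (16).

For the reverse inequality, fix $J$. Choose an ordering with $A_k=J^c$ for some $k$, put $\lambda_k=1$, and set the other weights to zero. Given $T'$ feasible for $a_J$, take $U_1=\dots=U_K=S_{J^c}$ and $T=(T',S_{J^c})$. This description is admissible, and for every $V$ it has $\Phi_\lambda=I(S_J;T'|S_{J^c},W)$. Thus $G_\lambda\le a_J$, while $R_\lambda=\sum_{j\in J}r_j$. ∎

By conditional independence, $a_J$ is at least the sum over $J$ of the conditional rate-distortion functions given $W$. The theorem therefore contains [3, Corollary 3] at strictly feasible levels. Separation can fail because one transmitter may know something about the side information that would help compress another's source, and the channel can put that knowledge to use.

*Example 3.* Let $S_1$ be a uniform bit, and let $S_2=W=S_1\oplus Z$ with an independent $Z\sim\mathrm{Bern}(1/4)$. Then $S_1-W-S_2$ holds. Use Hamming distortion, with $D_1=1/8$ and any $D_2>0$. Consider the binary MAC
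$$Y=(X_1\oplus X_2)\cdot N,\qquad N\sim\mathrm{Bern}(1/2).$$
Send $X_k=S_k$, and decode $\hat S_1=W\oplus Y$ and $\hat S_2=W$. An error occurs only when $Z=1$ and $N=0$, which has probability $1/8$. So $b=1$ is achievable.

For each fixed $X_2$ the channel is a Z-channel of capacity $\log(5/4)<0.322$, which bounds $R_1$ on $\mathcal C$. By [16], $r_1$ is the value at $1/8$ of the lower convex envelope of the point $(1/4,0)$ and the convex function
$$g(d)=h(1/4+d/2)-h(d),\qquad0\le d\le1/4.$$
The convex function $g(d)-\frac83(\frac14-d)$ takes the values $0.0132$, $0.0120$ and $0.0123$, to four decimals, at $d=0.08$, $0.09$ and $0.10$. It therefore exceeds $0.01$ everywhere, and $r_1\ge\frac83\cdot\frac18=\frac13$.

Hence $b_{\rm sep}>1.03$, and separation is strictly suboptimal on this channel. For the worst channel, (16) gives $\Gamma=r_1/[h(1/4)-h(1/8)]\approx1.28$.

## VIII. Conclusions

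The least weighted capacity needed to carry correlated sources over a MAC is a secure source coding quantity, in which the eavesdropper holds a variable that makes the sources independent. For lossless transmission, this identifies all sources for which operational separation is optimal over every compound MAC. For lossy transmission to one receiver, with individual strictly feasible distortion levels, conditional independence does not guarantee separation, and (16) gives the exact worst-case loss. We have not shown that the variable $V$ in (14) can always be taken finite.

## Appendix A. Proof of Lemma 4.1

Sorting the coordinates of a vector $x\in\mathbb R_+^K$ in increasing order expresses it as
$$x=\sum_k\lambda_k\mathbf 1_{A_k^c},\qquad\lambda_k\ge0. \tag{17}$$

In case (i), successive decoding in this order shows that $\max_{R\in\mathcal C}x\cdot R=C_\lambda$. The set $\mathcal R$ is closed, convex and closed upward, and $b\,\mathcal C$ is compact and convex. They are disjoint exactly when some $x\ge0$ separates them strictly, that is, when $R_\lambda>bC_\lambda$ for some $\lambda$. In the lossless case, the corner points of the Slepian–Wolf region show that the two definitions of $R_\lambda$ agree.

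In case (ii), (1) implies $R_\lambda\le bC_\lambda$ by summation. For the reverse implication, let $f_\ell(J)$ be the right side of (1) minus its left side. Each $f_\ell$ is submodular. As the input law varies, the vectors $(f_\ell(J))_{\ell,J}$ form a compact convex set. If none of them is nonnegative, there are $\mu_{\ell J}\ge0$ with $\sum\mu_{\ell J}f_\ell(J)<0$ throughout the set.

For each $\ell$, apply (17) to $x_\ell=\sum_J\mu_{\ell J}\mathbf 1_J$. This defines a weighting that does not depend on the input law. With $y_\ell$ from the greedy theorem,
$$\sum_k\lambda_{\ell k}f_\ell(A_{\ell k}^c)=x_\ell\cdot y_\ell\le\sum_J\mu_{\ell J}f_\ell(J).$$
Summing over $\ell$ and maximizing over inputs gives $bC_\lambda<R_\lambda$. In both cases the conditions $R_\lambda\le bC_\lambda$ are closed and monotone in $b$, so they are equivalent to $b_{\rm sep}\le b$.

Achievability in case (ii) is the argument of [1, Theorem 6.2] and [4]. Draw $q^n$, and then an independent codeword from $\prod_tp(x_k(t)|q(t))$ for each $s_k^m$. Receiver $\ell$ seeks a tuple of source blocks that is typical with $W_\ell^m$ and whose codewords are typical with $(q^n,Y_\ell^n)$.

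At most $2^{m(H(S_J|S_{J^c},W_\ell)+\delta)}$ typical candidates differ from the true tuple exactly in the components $J$. There are none if this entropy is zero. Each candidate passes the channel test with probability at most $2^{-n(I(X_J;Y_\ell|X_{J^c},Q)-\delta)}$. For $b>b_{\rm sep}$, all inequalities in (1) with positive left side can be made strict, so the union bound vanishes for small $\delta$. ∎

## Appendix B. Proof of Lemma 5.1

The probability measures on $\Pi$ with mean $p$ form a nonempty, convex, weakly compact set. For fixed $\mathbf U$, the function $\Phi_\lambda$ is affine and continuous on this set. Mixing admissible descriptions realizes convex combinations of these functions. The minimax theorem gives the first two claims.

For the last claim, triangulate the simplex of laws on each $\mathcal S_k$ into finitely many cells of total variation diameter at most $\theta/K$, where $\theta\le1/2$. Round each marginal of $q_V$ at random to a vertex of its cell, preserving its mean, and do so independently over $k$. The product of the rounded marginals has conditional mean $q_V$ and takes finitely many values. It is thus the posterior of a finite decoupling variable $V'$, and it lies within $\theta$ of $q_V$.

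If two laws of a pair $(S,Z)$ are within total variation $\theta$, their values of $H(S|Z)$ differ by at most $h(\theta)+\theta\log|\mathcal S|$. To see this, couple the pairs maximally and condition on whether they agree. Apply this bound to both terms of
$$I_q(S;U|S_A)=H_q(S|S_A)-H_q(S|U,S_A).$$
It gives $|\Phi_\lambda(V',\mathbf U)-\Phi_\lambda(V,\mathbf U)|\le2\Lambda[h(\theta)+\theta\log|\mathcal S|]$, uniformly in $\mathbf U$. Taking $V$ optimal and $\theta$ small completes the proof. ∎
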